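\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\what}[1]{\widehat{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ind}[1]{1\{#1\}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\err}{\mathsf{err}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Dimension-Free Sample-Conditional Coverage\\ in Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
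We study predictive confidence sets that, once the validation sample is fixed,
should cover at level $1-\alpha$ under every reweighting of the covariates from
a linear class. The known distribution-free guarantees for quantile regression
on $d$ features have error of order at least $\sqrt{d/n}$. We show that the
dimension can be removed. For bounded features in any Hilbert space, a randomly
reweighted quantile regression returns a linear threshold whose coverage error
is $O(\sqrt{\log(n/\delta)/n})$ over the whole unit ball of weights, with
probability $1-\delta$ and with no smoothness assumption. A maximum of at most
$\log_2(1/\alpha)$ such thresholds has error
$O(\sqrt{\alpha\log(n/\delta)/n}+\log(n/\delta)/n)$, which is minimax optimal
for $e^{-\alpha n}\le\delta\le1/n$. For $d$ overlapping groups, the error on a
group with expected sample size $n_G$ has leading term
$\sqrt{\alpha\log(d/\delta)/n_G}$ and, up to a logarithm, remainder at most
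$\sqrt d/n_G$. Ordinary quantile regression can have error of order $d/n$ on a
single weight, so a different estimator is necessary.
\end{abstract}

\section{Introduction and background}

A split-conformal method~\cite{VovkGaSh05} turns a score function
$s:\mc X\times\mc Y\to\R$ and an i.i.d.\ validation sample
$(X_i,Y_i)_{i=1}^n$ into a confidence set
\[
  \what C(x)=\{y\in\mc Y\mid s(x,y)\le\what h(x)\}.
\]
Write $S=s(X,Y)$, so that the set misses $Y$ exactly when $S>\what h(X)$. The
simplest threshold $\what h$ is a constant, the empirical $(1-\alpha)$-quantile
of the scores. With probability $1-\delta$ over the sample, it misses a fresh
outcome with probability at most
\begin{equation}\label{eq:scalar}
  \alpha+O(1)\left[\sqrt{\frac{\alpha\log(1/\delta)}{n}}
  +\frac{\log(1/\delta)}{n}\right];
\end{equation}
see Vovk~\cite{Vovk12} and Duchi~\cite[Proposition 2]{Duchi25}. This paper asks
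how much of that accuracy remains when one set must cover under many
reweightings of $X$ at once.

\subsection{On weighted coverage}

Coverage conditional on each value of $X$ forces trivial
sets~\cite{Vovk12,BarberCaRaTi21}. Jung et al.~\cite{JungNoRaRo23} ask instead
for coverage on a list of groups, and Gibbs, Cherian, and
Cand\`es~\cite{GibbsChCa25} for coverage under each weight
$w_u(x)=\ip{u}{\phi(x)}$ generated by a feature map $\phi$. The error on the
weight $w_u$ is
\[
  \Delta(u):=\E\big[w_u(X)\,(\ind{S>\what h(X)}-\alpha)\mid\what h\,\big].
\]
Only the fresh pair $(X,S)$ is averaged here. The sample, and any randomness
used in fitting, stay fixed.

The standard threshold is $\what h=\ip{\what\theta}{\phi}$, where
$\what\theta\in\R^d$ minimizes
\begin{equation}\label{eq:qr}
  \sum_{i=1}^n\ell_\alpha(\ip{\theta}{\phi(X_i)}-S_i),
  \qquad \ell_\alpha(r):=\max\{(\alpha-1)r,\alpha r\}.
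\end{equation}
Our starting point is Duchi's analysis of this estimator. Put
$t=\log(1/\delta)$ and $b(u)=\sup_x|w_u(x)|$. If $\norm{\phi(x)}\le b$, then
\cite[Theorem 1]{Duchi25} gives, with probability $1-\delta$,
\begin{equation}\label{eq:old-one}
  \Delta(u)\le O(1)\,b\norm u\sqrt{\frac{d\log(n/d)+t}{n}}
  \qquad\text{whenever } w_u\ge0 .
\end{equation}
For a bounded set $\B\subset\R^d$, the sharper \cite[Theorem 2]{Duchi25} gives
\begin{equation}\label{eq:old-two}
  \Delta(u)\le O(1)\left[\sqrt{\alpha\,b(u)\,\E[w_u(X)]\,\frac{d\log n+t}{n}}
  +\sup_{v\in\B}b(v)\,\frac{d\log n+t}{n}\right]
\end{equation}
for all $u\in\B$ with $w_u\ge0$, and \cite[Theorem 3]{Duchi25} is a version for
signed weights.

Bairaktari, Wu, and Wu~\cite{BairaktariWuWu25} obtain the rate $\sqrt{d/n}$ for
the same estimator. Areces et al.~\cite{ArecesChDuKu24} prove a lower bound of
order $\sqrt{\alpha(1-\alpha)d/n}$ for sign-valued weight classes of
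VC-dimension $d$. That bound does not force a factor $\sqrt d$ for the
Euclidean ball in~\eqref{eq:old-one}, or for a list of $d$ groups.

Up to ties, $-\Delta$ is the gradient of the population quantile loss, so the
problem is also one of finding a stationary point. For general Lipschitz convex
losses, Areces, Duchi, and Sommers~\cite{ArecesDuSo26} reach residual
$\sqrt{d/n}$ by randomly tilting the empirical risk. They also show that no
method has a dimension-free rate on that class. Dimension-free rates are known
for smooth losses, with a dependence on the smoothness~\cite{FosterEtAl19}; here
that would mean a bound on the score density. Density bounds also enter the
group-conditional rates of~\cite{MinPeZo26}. Online gradient
methods~\cite{AngelopoulosJoTi25} control the error averaged over a sequence of
thresholds, which does not control any one of them.

A separate obstacle is that the estimator~\eqref{eq:qr} has a coverage bias of
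order $d/n$~\cite{BaiMeWaXi21}. Duchi~\cite[Section 6]{Duchi25} asks for a
correction that needs no refitting at prediction time. Gibbs, Cherian, and
Cand\`es~\cite{GibbsChCa25b} give corrections that restore marginal coverage
under proportional asymptotics.

\subsection{Sample-conditional coverage without the dimension}

We improve both~\eqref{eq:old-one} and~\eqref{eq:old-two}.
Theorem~\ref{thm:linear} replaces $d\log(n/d)$ by $\log n$
in~\eqref{eq:old-one}, with a threshold that is still linear in $\phi$. It
allows $d=\infty$, and so covers the reproducing kernel Hilbert space of a
bounded kernel. Theorem~\ref{thm:hilbert-sharp} sharpens this to
\[
  \Delta(u)\le O(1)\,b\norm u\left[\sqrt{\frac{\alpha\log(n/\delta)}{n}}
  +\frac{\log(n/\delta)}{n}\right].
\]
For $\delta\le1/n$, the entire unit ball is therefore covered at the
rate~\eqref{eq:scalar} of one constant weight. Theorem~\ref{thm:class-sharp}
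replaces $d\log n$ in the leading term of~\eqref{eq:old-two} by a Gaussian
complexity of $\B$, which is at most $\min\{d,2\log(2|\B|)\}$. The last two
theorems use a maximum of $\lfloor\log_2(1/\alpha)\rfloor$ thresholds. All our
procedures randomize while fitting and are deterministic at prediction time.

The proofs use no uniform convergence over thresholds. We give each observation
a quantile loss with random slopes and add a Gaussian tilt whose covariance
compensates for their noise. The fit then behaves like a tilted
\emph{population} quantile regression. The essential point is the size of the
tilt: its covariance need only be of order $\E[\phi\phi^\top]/n$, plus a term of
order $n^{-2}$ in which $d$ enters through a logarithm.

Several ingredients have precedents. Exponential weights come from the Bayesian
bootstrap~\cite{Rubin81,JinYiWe01}. Random linear terms appear in resampling for
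quantile regression~\cite{ParzenWeYi94}, in objective
perturbation~\cite{ChaudhuriMoSa11}, and, closest to our purpose,
in~\cite{ArecesDuSo26}. The identity behind our slopes is in the spirit of
Bernoulli factories~\cite{NacuPe05}. We compare the two problems by a Poisson
interpolation, a method familiar from diluted spin systems~\cite{FranzLe03}, and
we pass to infinite dimension by a Nystr\"om projection~\cite{RudiCaRo15}.

\paragraph{Conventions.}
Throughout, $\alpha,\delta\in(0,\frac12]$, the letters $c,C$ denote positive
numerical constants that may change from line to line, and
\[
  t=\log\frac1\delta,\qquad \lambda_0=\log\frac n\delta,\qquad
  \lambda=\log\frac{nd}{\delta},\qquad \norm u_M=(u^\top Mu)^{1/2}.
\]
The scores are \emph{atomless} if the law of $S$ given $X$ almost surely has no
atoms. To state one-sided and two-sided bounds together, we set
\[
  \err(u):=\begin{cases}
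    |\Delta(u)| & \text{if the scores are atomless},\\
    [\Delta(u)]_+\,\ind{w_u\ge0\text{ on }\mc X} & \text{otherwise.}
  \end{cases}
\]
The two-sided bounds in~\cite{Duchi25} are stated for almost surely distinct
scores, but that condition is too weak. If $S=X$ is uniform on $[0,1]$ and
$\phi(x)=(1,x)$, then~\eqref{eq:qr} returns $\what h(x)=x$, which never misses.

\section{Quantile regression revisited}
\label{sec:revisited}

No analysis of the estimator~\eqref{eq:qr} can give a dimension-free bound.

\begin{proposition}\label{prop:qr-fails}
Let $\alpha\le1/10$ and $2\le d\le n$. There are features
$\phi:\mc X\to\R^{d+1}$ with $\phi_1\equiv1$ and $\norm{\phi}\le\sqrt2$, and a
distribution with atomless scores, such that every choice of minimizer
of~\eqref{eq:qr} has $\E[\Delta(e_1)]\ge d/(30n)$.
\end{proposition}

\noindent
The proof is in Appendix~\ref{app:lower}. We therefore change the estimator.

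It will be useful to work with an arbitrary pair $(V,S)$ with $V\in\R^d$
bounded; the main case is $V=\phi(X)$. Define
\[
  \Sigma=\E[VV^\top],\qquad
  L(\theta)=\E[\ell_\alpha(\ip\theta V-S)-\ell_\alpha(-S)].
\]
The function $L$ is finite, convex and Lipschitz, whatever the law of $S$.

Let $p=\alpha-1$ and $q=\alpha$ be the two slopes of $\ell_\alpha$. Let $W$ be
standard exponential, and let $K$ and $K'$ have the generalized inverse Gaussian
density
\begin{equation}\label{eq:gig}
  \frac{4}{\sqrt{2\pi}}\,y^{-5/2}\exp\Big(-\frac{(y-4)^2}{8y}\Big),\qquad y>0,
\end{equation}
with all three independent. With $\eta=2-K/2$ and $\eta'=2-K'/2$, set
\begin{equation}\label{eq:slopes}
  A=p\eta+q\eta'-qW,\qquad B=p\eta+q\eta'-pW,\qquad \kappa=p^2K+q^2K'.
\end{equation}
Since $B-A=W$, the random loss $\ell_{A,B}(r)=\max\{Ar,Br\}$ equals
$W\ell_\alpha(r)$ plus a linear function of $r$.

The estimator takes i.i.d.\ pairs $(V_i,S_i)_{i=1}^n$, a matrix $\Gamma\succ0$,
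and a convex penalty $\Omega:\R^d\to\R$. Let $\nu=n/2$. Independently of the
data, draw $N\sim\mathsf{Poisson}(\nu)$ and independent copies
$(A_i,B_i,\kappa_i)$ of~\eqref{eq:slopes}. Then draw
$Z\sim\normal(0,\nu^2\Gamma-\sum_{i\le N}\kappa_iV_iV_i^\top)$ and return
\begin{equation}\label{eq:estimator}
  \what\theta=\argmin_\theta\Big\{\sum_{i=1}^N
  \ell_{A_i,B_i}(\ip\theta{V_i}-S_i)+\ip Z\theta+\nu\,\Omega(\theta)\Big\}.
\end{equation}
We compare it with
\begin{equation}\label{eq:ideal}
  \theta^\star=\argmin_\theta\{L(\theta)+\ip\xi\theta+\Omega(\theta)\},
  \qquad \xi\sim\normal(0,\Gamma).
\end{equation}
Each takes a failure value $\dagger$ if its problem has no unique minimizer. We
also set $\what\theta=\dagger$ if $N>n$ or if the covariance prescribed for $Z$
is not positive definite.

\begin{proposition}\label{prop:compare}
There is a numerical constant $c_0$ with the following property. Suppose that
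$VV^\top\preceq J$ almost surely, where $J\succ0$, that $n\ge c_0t$, and that
\begin{equation}\label{eq:budget}
  \Gamma\succeq\frac{12}{n}\Sigma+\frac{c_0\lambda}{n^2}J .
\end{equation}
Then $|\P(\what\theta\in\Theta)-\P(\theta^\star\in\Theta)|\le\delta$ for every
Borel set $\Theta\subset\R^d\cup\{\dagger\}$.
\end{proposition}

The rest of the section proves the proposition.

\subsection{Proof of Proposition~\ref{prop:compare}: one observation}

The slopes are chosen for the following identity.

\begin{lemma}\label{lem:identity}
We have $\E[e^{\kappa/8}]\le e/2$, and for real $|\omega|<\frac12$,
\[
  \E[e^{i\omega A+\kappa\omega^2/2}]=1+ip\omega,\qquad
  \E[e^{i\omega B+\kappa\omega^2/2}]=1+iq\omega .
\]
\end{lemma}

\begin{proof}
For $a,z>0$ we have the classical integral
$\int_0^\infty y^{-3/2}e^{-a/y-z^2y/8}dy=\sqrt{\pi/a}\,e^{-z\sqrt{a/2}}$.
Differentiating at $a=2$ gives
$\int_0^\infty y^{-5/2}e^{-2/y-z^2y/8}dy=\frac{\sqrt{2\pi}}8(1+z)e^{-z}$.
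Thus~\eqref{eq:gig} is a probability density, and
\[
  \E[e^{(1-z^2)K/8}]=\tfrac12(1+z)e^{1-z}.
\]
Letting $z\downarrow0$ gives $\E[e^{K/8}]=e/2$. Since $\kappa\le|p|K+qK'$ and
$|p|+q=1$, convexity gives the first claim.

Both sides of the display are analytic on
$\{|\operatorname{Im}z|<\operatorname{Re}z\}$. Taking $z=1+2x$, with $x$
imaginary and $|x|<\frac12$, yields $\E[e^{x\eta-Kx^2/2}]=1+x$. By independence,
\[
  \E[e^{xA-\kappa x^2/2}]=(1+px)(1+qx)\,\E[e^{-qxW}]=1+px,
\]
and the calculation for $B$ is the same with $p$ and $q$ exchanged.
\end{proof}

Let $\gamma_T$ be the $\normal(0,T)$ density. The identity suggests that
shifting a Gaussian by $A$, while removing $\kappa$ from its variance, changes
$\gamma_T$ only by the first-order term $-p\gamma_T'$. This holds up to an
exponentially small error.

\begin{lemma}\label{lem:kernel}
Let $T\ge2$, and let $\zeta\sim\normal(0,1)$ be independent of $(A,B,\kappa)$.
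For every measurable $\psi:\R\to[-1,1]$,
\[
  \Big|\E\big[\psi(A+\sqrt{T-\kappa}\,\zeta);\,\kappa\le T/2\big]
  -\int\psi\,(\gamma_T-p\gamma_T')\Big|\le Ce^{-cT}.
\]
The same bound holds with $(B,q)$ in place of $(A,p)$.
\end{lemma}

\begin{proof}
Let $\mu$ be the sub-probability density of $A+\sqrt{T-\kappa}\,\zeta$ on
$\{\kappa\le T/2\}$, and let $g=\gamma_T-p\gamma_T'$. Their Fourier transforms
are
\[
  e^{-T\omega^2/2}\,\E[e^{i\omega A+\kappa\omega^2/2};\kappa\le T/2]
  \qquad\text{and}\qquad e^{-T\omega^2/2}(1+ip\omega).
\]
For $|\omega|\le\frac14$, Lemma~\ref{lem:identity} bounds the difference by
$\E[e^{\kappa/32};\kappa>T/2]\le2e^{-3T/64}$. For $|\omega|>\frac14$, the
difference is at most $(2+|\omega|)e^{-T\omega^2/4}$. Fourier inversion gives
$\norm{\mu-g}_\infty\le Ce^{-T/64}$. Because $\mu\ge0$ and
$\int\mu\le1=\int g$,
\[
  \int|\mu-g|\le2\int[g-\mu]_+\le4T\norm{\mu-g}_\infty
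  +2\int_{|z|>T}|g(z)|\,dz\le Ce^{-cT}.\qedhere
\]
\end{proof}

We now transfer this to a minimizer. Fix $F\in C_c^1(\R^d)$ with $|F|\le1$. For
a strongly convex $H:\R^d\to\R$, define
\[
  \vartheta_H(y)=\argmin_\theta\{H(\theta)+\ip y\theta\},\qquad
  f_H=F\circ\vartheta_H .
\]
The map $\vartheta_H$ is Lipschitz and $-\vartheta_H$ is monotone. In
particular, $f_H$ is differentiable almost everywhere. The next lemma says that
the effect of one random loss is linear in the slope of $\ell_\alpha$, with an
error that does not depend on $H$.

\begin{lemma}\label{lem:one-step}
Let $T\ge2$, $v\in\R^d$, $s\in\R$, and let $M\succ0$ satisfy
$M\succeq Tvv^\top$. Let $Z\sim\normal(0,M)$. Given $(A,B,\kappa)$ with
$\kappa\le T/2$, draw $Z'\sim\normal(0,M-\kappa vv^\top)$ and let $\theta'$
minimize $H(\theta)+\ell_{A,B}(\ip\theta v-s)+\ip{Z'}\theta$. Then
\[
  \Big|\E[F(\theta');\kappa\le T/2]
  -\E\Big[f_H(Z)+\big(\alpha-\ind{s>\ip{\vartheta_H(Z)}v}\big)
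  \ip{\nabla f_H(Z)}v\Big]\Big|\le Ce^{-cT}.
\]
\end{lemma}

\begin{proof}
Take independent $\bar Z\sim\normal(0,M-Tvv^\top)$ and $\zeta\sim\normal(0,1)$,
and represent $Z=\bar Z+\sqrt T\zeta v$ and
$Z'=\bar Z+\sqrt{T-\kappa}\,\zeta v$. Condition on $\bar Z$ and set
\[
  \psi(z)=f_H(\bar Z+zv),\qquad r(z)=\ip{\vartheta_H(\bar Z+zv)}v-s .
\]
The function $r$ is continuous and nonincreasing. Let
$z_0=\sup\{z\mid r(z)\ge0\}\in[-\infty,\infty]$, so that $r(z)<0$ exactly when
$z>z_0$.

Put $A'=A+\sqrt{T-\kappa}\,\zeta$ and $B'=B+\sqrt{T-\kappa}\,\zeta$, and let
$z_*$ be the point of $[A',B']$ closest to $z_0$. We claim that
$\theta'=\vartheta_H(\bar Z+z_*v)$. By the optimality conditions, it suffices to
check that $z_*-\sqrt{T-\kappa}\,\zeta\in\partial\ell_{A,B}(r(z_*))$. If
$z_0<A'$, this number is $A$ and $r(z_*)<0$. If $z_0>B'$, it is $B$ and
$r(z_*)\ge0$. Otherwise it lies in $[A,B]$ and $r(z_*)=0$. This proves the
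claim.

When $z_0$ is finite, we therefore have
\[
  F(\theta')=\psi(z_*)=\psi(A'\vee z_0)+\psi(B'\wedge z_0)-\psi(z_0).
\]
Each term involves at most one of $A'$ and $B'$. Apply Lemma~\ref{lem:kernel} to
the first two terms, and $\P(\kappa>T/2)\le2e^{-T/16}$ to the third. Since
$\psi$ is bounded and Lipschitz, we may integrate by parts. Using
$\psi(z\vee z_0)+\psi(z\wedge z_0)-\psi(z_0)=\psi(z)$, we find that
$\E[F(\theta');\kappa\le T/2\mid\bar Z]$ is within $Ce^{-cT}$ of
\[
  \int\psi\gamma_T+p\int_{z>z_0}\psi'\gamma_T+q\int_{z<z_0}\psi'\gamma_T
  =\int\big[\psi(z)+(\alpha-\ind{r(z)<0})\psi'(z)\big]\gamma_T(z)\,dz .
\]
If $z_0=-\infty$ or $z_0=\infty$, then $F(\theta')$ equals $\psi(A')$ or
$\psi(B')$, respectively, and the same conclusion holds. Finally, $Z$ has a
density, so $\psi'(\sqrt T\zeta)=\ip{\nabla f_H(Z)}v$ almost surely. Average
over $\bar Z$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}: interpolation}

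We use the following form of the matrix Chernoff bound, which
Appendix~\ref{app:matrix} derives from~\cite{Tropp12}.

\begin{lemma}\label{lem:matrix}
Let $v_1,\ldots,v_n\in\R^d$ be independent with $v_iv_i^\top\preceq J$, where
$J\succ0$. Let $a_1,\ldots,a_n$ be i.i.d.\ real variables, independent of the
$v_i$, with $\E[e^{a_i}]=1+\mu<\infty$. For $x\ge0$, with probability at least
$1-de^{-x}$,
\[
  \sum_ia_iv_iv_i^\top\preceq\mu\sum_i\E[v_iv_i^\top]+xJ .
\]
\end{lemma}

Set $F(\dagger)=0$. It suffices to prove
\begin{equation}\label{eq:test}
  |\E F(\what\theta)-\E F(\theta^\star)|\le\delta
\end{equation}
for all $F\in C_c^1(\R^d)$ with $|F|\le1$. Indeed, such functions determine the
total variation norm of a signed measure on $\R^d$, and sets containing
$\dagger$ are handled by taking complements.

\paragraph{The regular case.}
Assume first that $\Omega$ is strongly convex and that $\P(S=\ip\theta V)=0$ for
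every $\theta$. Then $L$ has the bounded continuous gradient
$\nabla L(\theta)=\E[V(\alpha-\ind{S>\ip\theta V})]$.

Extend the sample and the slopes to infinite i.i.d.\ sequences. Let
$T=c_0\lambda/36$, which is at least $2$ for large $c_0$.
Condition~\eqref{eq:budget} then reads
\begin{equation}\label{eq:budget-two}
  \nu^2\Gamma\succeq3n\Sigma+9TJ .
\end{equation}
For integers $k\ge0$ and reals $\tau\ge0$, define
\[
  M_k=\nu^2\Gamma-\sum_{i\le k}\kappa_iV_iV_i^\top,\qquad
  H_{k,\tau}(\theta)=\nu\Omega(\theta)+\tau L(\theta)
  +\sum_{i\le k}\ell_{A_i,B_i}(\ip\theta{V_i}-S_i).
\]
The events $\mc E_k=\{M_k\succeq TJ\}$ decrease in $k$, and $\mc E_0$ is
certain. When $M_k\succ0$, draw $Z_k\sim\normal(0,M_k)$ and put
$\theta_{k,\tau}=\vartheta_{H_{k,\tau}}(Z_k)$. Let
\[
  \Phi_k(\tau)=\E[F(\theta_{k,\tau});\mc E_k],
  \qquad\text{so that}\qquad \Phi_0(\nu)=\E F(\theta^\star).
\]

We compare increasing $\tau$ with increasing $k$. Write $H=H_{k,\tau}$. For
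$\epsilon>0$, the optimality conditions give
\[
  \theta_{k,\tau+\epsilon}
  =\vartheta_H\big(Z_k+\epsilon\nabla L(\theta_{k,\tau+\epsilon})\big).
\]
Hence $\theta_{k,\tau}$ and $\Phi_k(\tau)$ are Lipschitz in $\tau$, with a
deterministic constant that does not depend on $k$. On $\mc E_k$, the function
$f_H$ is almost surely differentiable at $Z_k$. By dominated convergence,
$\Phi_k$ has right derivative
\[
  \Phi_k'(\tau)=\E[\ip{\nabla f_H(Z_k)}{\nabla L(\theta_{k,\tau})};\mc E_k].
\]

Next, condition on the first $k$ observations and their slopes. On $\mc E_k$,
apply Lemma~\ref{lem:one-step} with $M=M_k$ and $(v,s)=(V_{k+1},S_{k+1})$, and
then average over this pair. By the formula for $\nabla L$,
\[
  \big|\E[F(\theta_{k+1,\tau});\mc E_k,\ \kappa_{k+1}\le T/2]
  -\Phi_k(\tau)-\Phi_k'(\tau)\big|\le Ce^{-cT}.
\]
The event in this expectation differs from $\mc E_{k+1}$ by probability at most
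$\P(\mc E_k\setminus\mc E_{k+1})+\P(\kappa>T/2)$. Therefore
\begin{equation}\label{eq:generator}
  |\Phi_{k+1}(\tau)-\Phi_k(\tau)-\Phi_k'(\tau)|
  \le Ce^{-cT}+\P(\mc E_k\setminus\mc E_{k+1}).
\end{equation}

Let $\pi_k(\tau)=e^{-\tau}\tau^k/k!$ and
$\Psi(\tau)=\sum_{k\ge0}\pi_k(\tau)\Phi_k(\nu-\tau)$ for $\tau\in[0,\nu]$. The
$\Phi_k$ are uniformly bounded and uniformly Lipschitz, so $\Psi$ is Lipschitz
and, for almost every $\tau$,
\[
  \Psi'(\tau)=\sum_{k\ge0}\pi_k(\tau)\,[\Phi_{k+1}-\Phi_k-\Phi_k'](\nu-\tau).
\]
Since $\int_0^\nu\pi_k=\P(N>k)$, integrating~\eqref{eq:generator} gives
\[
  |\Psi(\nu)-\Psi(0)|\le C\nu e^{-cT}
  +\sum_{k\ge0}\P(N>k)\,\P(\mc E_k\setminus\mc E_{k+1})
  =C\nu e^{-cT}+\P(\mc E_N^c).
\]
At the endpoints, $\Psi(0)=\E F(\theta^\star)$ and
$|\Psi(\nu)-\E F(\what\theta)|\le\P(\mc E_N^c)+\P(N>n)$.

The Poisson Chernoff bound gives $\P(N>n)\le e^{-n/6}$. Apply
Lemma~\ref{lem:matrix} with $a_i=\kappa_i/8$ and $x=T$. Because $8(e/2-1)<3$, we
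have $\sum_{i\le n}\kappa_iV_iV_i^\top\preceq3n\Sigma+8TJ$ with probability at
least $1-de^{-T}$, and then $\mc E_n$ holds by~\eqref{eq:budget-two}. Thus
$\P(\mc E_N^c)\le de^{-T}+e^{-n/6}$, and
\[
  |\E F(\what\theta)-\E F(\theta^\star)|\le Cne^{-cT}+2de^{-T}+3e^{-n/6}\le\delta
\]
when $c_0$ is a large enough numerical constant.

\paragraph{The general case.}
Replace $\Omega$ by $\Omega+\epsilon\norm\cdot^2$, and add independent uniform
noise on $[-\epsilon,\epsilon]$ to the scores. The hypotheses of the proposition
are unaffected, so~\eqref{eq:test} holds for the modified problems. As
$\epsilon\downarrow0$, with all other random variables fixed, both objectives
converge locally uniformly to the original ones.

For a finite convex $H$, the minimizers of $H+\ip y\cdot$ form the set
$\partial H^*(-y)$. For almost every $y$ this set is empty or a singleton, since
$H^*$ is differentiable almost everywhere in the interior of its
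domain~\cite[Theorem 25.5]{Rockafellar70} and the boundary of a convex set is
Lebesgue null. If it is a singleton, the modified minimizers converge to it by
convexity. If it is empty, they leave every compact set, because a limit point
would be a minimizer. In both cases the values of $F$ converge. The tilts have
densities, so dominated convergence gives~\eqref{eq:test}. \qed

\section{Approaching dimension-free coverage}
\label{sec:linear}

Proposition~\ref{prop:compare} lets us read coverage off the optimality
conditions of the population problem~\eqref{eq:ideal}. To allow ties we use
directional derivatives. With $w=\ip uV$,
\begin{equation}\label{eq:directional}
  L'(\theta;u)=-\E[w\,(\ind{S>\ip\theta V}-\alpha)]
  +\E\big[[-w]_+\ind{S=\ip\theta V}\big].
\end{equation}
Define the residual
\[
  R(\theta;u):=\max\{0,-L'(\theta;u),-L'(\theta;-u)\}.
\]
For $V=\phi(X)$, the last term of~\eqref{eq:directional} vanishes if $w_u\ge0$
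or the scores are atomless. Hence the threshold $\ip\theta\phi$ has
$\err(u)\le R(\theta;u)$. We also have
\begin{equation}\label{eq:residual}
  R(\theta;u)\le|\ip gu|\ \text{ for } g\in\partial L(\theta),\qquad
  |R(\theta;u)-R(\theta;u')|\le\E|\ip{u-u'}V| .
\end{equation}
These definitions and facts apply equally when $V$ lies in a Hilbert space.

\subsection{A linear threshold}

The problem~\eqref{eq:ideal} can be unbounded below in directions where the
features are rarely active. A norm penalty that dominates the tilt prevents this
and moves the gradient by no more than a constant multiple of the tilt's typical
size. This leads to our first main result.

\begin{theorem}\label{thm:linear}
Let $\phi$ take values in a separable Hilbert space $\mc H$, with
$\norm{\phi(x)}\le b$. There is an estimator $\what\theta$ such that, for every
distribution of $(X,S)$, with probability at least $1-\delta$ the threshold
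$\what h=\ip{\what\theta}\phi$ satisfies
\[
  \err(u)\le\epsilon\norm u\quad\text{and}\quad
  L(\what\theta)\le L(\theta)+\epsilon\norm\theta
  \qquad\text{for all } u,\theta\in\mc H,
\]
where
\[
  \epsilon=Cb\sqrt{\frac{\log(n/\delta)}{n}} .
\]
If $\mc H=\R^d$, there is also an estimator for which this holds with
\begin{equation}\label{eq:finite-d}
  \epsilon=C\left[\sqrt{\frac{\tr\Sigma+t\norm\Sigma_{\rm op}}{n}}
  +b\,\frac{\sqrt{(d+t)\lambda}}{n}\right].
\end{equation}
\end{theorem}

The estimator solves one second-order cone program and needs only the Gram
matrix of the sample. The bound on $L$ shows that coverage does not come from a
degenerate threshold: in quantile loss, $\what h$ competes with every linear
threshold of moderate norm. For fixed $\delta$ and $d\le n/\log n$, the
rate~\eqref{eq:finite-d} is $O(b/\sqrt n)$, with no logarithm.

When no point has very high leverage, the penalty is unnecessary, and we can
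identify the law of the whole error vector. Regard $\Delta$ as the vector with
$\Delta(u)=\ip\Delta u$.

\begin{corollary}\label{cor:gaussian}
Suppose the scores are atomless, $\Sigma\succ0$, and
$\phi(x)^\top\Sigma^{-1}\phi(x)\le\Lambda$ for all $x$, where
$\Lambda\log(n/\delta)\le c\alpha^2n$ for a small enough $c$. Let $\what\Sigma$
be the empirical second-moment matrix of $n_0=\lfloor n/2\rfloor$ observations.
Fit~\eqref{eq:estimator} on $n_0$ others, with $\Omega=0$ and
$\Gamma=40\what\Sigma/n_0$. Then $\Gamma^{-1/2}\Delta$ is within total variation
distance $\delta$ of $\normal(0,I_d)$. For each fixed $u$, with probability at
least $1-2\delta$,
\[
  |\Delta(u)|\le C\sqrt{\frac{\E[w_u(X)^2]\log(1/\delta)}{n}} .
\]
\end{corollary}

\noindent
We prove the corollary in Appendix~\ref{app:gaussian}. When $\Lambda=O(d)$ and
$\alpha,\delta$ are fixed, it allows $d$ of order $n/\log n$, and no term of
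order $d/n$ appears. In that range, one linear program corrects the coverage
bias in every direction.

\subsection{Proof of Theorem~\ref{thm:linear}}

We prove the theorem for a general pair $(V,S)$, with $R(\what\theta;u)$ in
place of $\err(u)$. The first step is to choose $\Gamma$ and $\Omega$ from the
data. Suppose that $V\in\R^d$ and $VV^\top\preceq J$ for a known $J\succ0$.
Compute $\what\Sigma$ from $n_0=\lfloor n/2\rfloor$ observations and set
\[
  \Gamma=C_0\Big(\frac{\what\Sigma}{n}+\frac{\lambda J}{n^2}\Big),
\]
where $C_0$ is a large numerical constant. As a function of $\Gamma$, choose a
compact convex set $\mc K=-\mc K$ with $\normal(0,\Gamma)$-probability at least
$1-\delta/3$. Its support function
$\sigma_{\mc K}(\theta)=\max_{y\in\mc K}\ip y\theta$ is a norm.
Fit~\eqref{eq:estimator} on $n_0$ other observations with
$\Omega=2\sigma_{\mc K}$, and return $0$ if the fit fails.

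\begin{lemma}\label{lem:penalized}
If $n\ge Ct$, then with probability at least $1-\delta$ we have
$\Gamma\preceq C(\Sigma/n+\lambda J/n^2)$ and
\begin{equation}\label{eq:penalized}
  R(\what\theta;u)\le3\sigma_{\mc K}(u),\qquad
  L(\what\theta)\le L(\theta)+3\sigma_{\mc K}(\theta)
  \qquad\text{for all } u,\theta\in\R^d .
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:matrix}, with $a_i=1$ and with $a_i=-1$, shows that with
probability at least $1-\delta/3$,
\begin{equation}\label{eq:pilot}
  \frac12\Sigma-\frac{\log(6d/\delta)}{n_0}J\preceq\what\Sigma
  \preceq2\Sigma+\frac{\log(6d/\delta)}{n_0}J .
\end{equation}
This gives the upper bound on $\Gamma$. For large $C_0$, it also
gives~\eqref{eq:budget} with sample size $n_0$ and confidence parameter
$\delta/3$. Condition on first-half observations satisfying~\eqref{eq:pilot}. By
Proposition~\ref{prop:compare}, it is enough to show that $\theta^\star$ exists
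and satisfies~\eqref{eq:penalized} for almost every $\xi\in\mc K$.

For $\xi\in\mc K$ we have
\begin{equation}\label{eq:sandwich}
  \sigma_{\mc K}(\theta)\le\ip\xi\theta+\Omega(\theta)\le3\sigma_{\mc K}(\theta).
\end{equation}
Also, $L(ru)/r\to\E[\ell_\alpha(\ip uV)]\ge0$ as $r\to\infty$. The objective
in~\eqref{eq:ideal} thus has positive asymptotic slope along every ray. It has a
minimizer, which is unique for almost every $\xi$. Comparing the objective at
$\theta^\star$ and at $\theta$, and using~\eqref{eq:sandwich}, gives the bound
on $L$. Finally, $\partial\Omega(\theta^\star)\subset2\mc K$, so some
$g\in\partial L(\theta^\star)$ lies in $-\xi-2\mc K\subset3\mc K$. The bound on
$R$ follows from~\eqref{eq:residual}.
\end{proof}

To prove~\eqref{eq:finite-d}, take $J=b^2I$ and let $\mc K$ be the Euclidean
ball of radius $\sqrt{\tr\Gamma}+\sqrt{2\norm\Gamma_{\rm op}\log(3/\delta)}$.
This set has the required probability by Gaussian concentration: a
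$1$-Lipschitz function of a standard Gaussian vector exceeds its mean by
$\sqrt{2x}$ with probability at most $e^{-x}$. Substituting the upper bound on
$\Gamma$ gives~\eqref{eq:finite-d}. If $n<Ct$, we may assume $\epsilon\ge b$,
and $\what\theta=0$ satisfies both claims.

To remove $d$, we restrict to the span of a subsample. The following standard
type of estimate (cf.~\cite{RudiCaRo15}) is proved in Appendix~\ref{app:span}.

\begin{lemma}\label{lem:span}
Let $V,V_1,\ldots,V_n$ be i.i.d.\ in $\mc H$ with $\norm V\le b$. With
probability at least $1-\delta$, every unit vector $u$ orthogonal to
$V_1,\ldots,V_n$ satisfies $\E_V[\ip uV^2]\le8b^2\log(4n/\delta)/n$.
\end{lemma}

For use in Section~\ref{sec:sharp}, we keep track of how often $V$ is nonzero.

\begin{lemma}\label{lem:hilbert}
Let $V\in\mc H$ satisfy $\norm V\le b$, and put $a=\P(V\ne0)$. There is an
estimator, not depending on $a$, such that with probability at least $1-\delta$,
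we have $R(\what\theta;u)\le\epsilon\norm u$ and
$L(\what\theta)\le L(\theta)+\epsilon\norm\theta$ for all $u,\theta\in\mc H$,
where
\[
  \epsilon=Cb\left[\sqrt{\frac{a\lambda_0}{n}}+\frac{\lambda_0}{n}\right].
\]
\end{lemma}

\begin{proof}
If $n<C\lambda_0$, return $0$. Otherwise let $\Pi$ be the orthogonal projection
onto the span of the first $\lfloor n/2\rfloor$ feature vectors, and let
$d\le n$ be its rank. The rank is at most the number of nonzero vectors among
them. So the scalar case of Lemma~\ref{lem:matrix} gives
$d\le2an+\log(3/\delta)$ with probability at least $1-\delta/3$. By
Lemma~\ref{lem:span} and Cauchy--Schwarz, with probability at least
$1-\delta/3$,
\begin{equation}\label{eq:projection}
  \E_V|\ip{u-\Pi u}V|\le Cb\sqrt{\frac{a\lambda_0}{n}}\,\norm u
  \qquad\text{for all } u\in\mc H .
\end{equation}

Apply the estimator for~\eqref{eq:finite-d} to the remaining pairs
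$(\Pi V_i,S_i)$, in the range of $\Pi$, with confidence parameter $\delta/3$.
(If $d=0$, return $0$.) On this subspace, the population loss of $(\Pi V,S)$ is
$L$. The second-moment matrix of $\Pi V$ has trace at most $ab^2$. Moreover,
$\lambda\le2\lambda_0$ and $d+t\le C(an+\lambda_0)$. Hence~\eqref{eq:finite-d}
gives both claims for $u$ and $\theta$ in the range of $\Pi$. They extend to all
of $\mc H$ by~\eqref{eq:projection}, using~\eqref{eq:residual} and
$|L(\theta)-L(\Pi\theta)|\le\E_V|\ip{\theta-\Pi\theta}V|$.
\end{proof}

The first claim of Theorem~\ref{thm:linear} follows from $a\le1$ when
$\lambda_0\le n$, and holds with $\what\theta=0$ otherwise. \qed

\section{Sharper and rate-optimal bounds}
\label{sec:sharp}

Theorem~\ref{thm:linear} lacks the factor $\sqrt\alpha$
in~\eqref{eq:scalar} and~\eqref{eq:old-two}, because every observation
contributes to the tilt while only a fraction $\alpha$ are missed. We recover
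this factor by raising the threshold in stages and fitting each stage only to
the points that are still uncovered. Let $k=\lfloor\log_2(1/\alpha)\rfloor$.

\begin{theorem}\label{thm:hilbert-sharp}
Let $\phi$ take values in a separable Hilbert space $\mc H$, with
$\norm{\phi(x)}\le b$. There is an estimated threshold $\what h$, a maximum of
$k$ affine functions of $\phi$, such that for every distribution of $(X,S)$,
with probability at least $1-\delta$,
\[
  \err(u)\le Cb\norm u\left[\sqrt{\frac{\alpha\log(n/\delta)}{n}}
  +\frac{\log(n/\delta)}{n}\right]\qquad\text{for all } u\in\mc H .
\]
\end{theorem}

Next let $\phi$ be bounded with values spanning $\R^d$, and let
$\B\subset\R^d\setminus\{0\}$ be any set. Two numbers describe the problem. The
first is any $D$ such that, for every $\Gamma\succ0$,
\[
  \E\sup_{u\in\B}\frac{|\ip u\xi|}{\norm u_\Gamma}\le\sqrt D,
  \qquad \xi\sim\normal(0,\Gamma).
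\]
We may always take $D=d$, and for finite $\B$ we may take $D=2\log(2|\B|)$. The
second is any $m$ for which we know a matrix $J\succ0$ with
\[
  \phi(x)\phi(x)^\top\preceq J\ \text{ for all } x,\qquad
  \norm u_J^2\le m\,b(u)^2\ \text{ for all } u\in\B .
\]
We may always take $m=d$. Indeed, by John's theorem, the closed convex hull of
$\pm\phi(\mc X)$ lies in a centered ellipsoid that is contained in $\sqrt d$
times that hull.

\begin{theorem}\label{thm:class-sharp}
Let
\[
  \varepsilon_n=\frac{D+t+\sqrt{m(D+t)\lambda}}{n}.
\]
There is an estimated threshold $\what h$, a maximum of $k$ linear functions of
$\phi$, such that for every distribution of $(X,S)$, with probability at least
$1-\delta$,
\[
  \err(u)\le C\left[\sqrt{\alpha\,b(u)\,\E[w_u(X)]\,\frac{D+t}{n}}
  +b(u)\,\varepsilon_n\right]
\]
for all $u\in\B$ with $w_u\ge0$. If some $u_0\in\B$ has $w_{u_0}\equiv1$, then
on the same event,
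\[
  \err(u)\le C\,b(u)\left[\sqrt{\frac{\alpha(D+t)}{n}}+\varepsilon_n\right]
  \qquad\text{for all } u\in\B .
\]
\end{theorem}

To compare with~\eqref{eq:old-two}, take the least favorable values
$D=m=d\le n$, and suppose $t=O(\log n)$. The leading term then has $d+t$ in
place of $d\log n+t$, and
$n\varepsilon_n=O(d\sqrt{\log n}+\sqrt d\log n)$ takes the place of $d\log n$.
So at polynomially small failure probabilities, neither term is worse than
in~\cite[Theorems 2 and 3]{Duchi25}. For smaller classes, both terms improve by
a power of $d$.

\begin{corollary}\label{cor:groups}
Let $\mc G$ consist of $d$ groups of positive probability, with each $x$ in at
most $m\le d$ of them, and put $n_G=n\,\P(X\in G)$. With probability at least
$1-\delta$, for all $G\in\mc G$,
\[
  \P(Y\notin\what C(X)\mid X\in G,\what h)-\alpha
  \le C\left[\sqrt{\frac{\alpha\log(d/\delta)}{n_G}}
  +\frac{\sqrt m\,\log(nd/\delta)}{n_G}\right].
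\]
For atomless scores, the same bound holds for the absolute value.
\end{corollary}

\noindent
To see this, use the group indicators as features, with $J=mI$ and
$\B=\{e_1,\ldots,e_d\}$; the spanning assumption served only to guarantee a
choice of $J$. For fixed $\alpha$ and $\delta$, the bound~\eqref{eq:old-two}
tends to zero only if $n_G\gg d\log n$. Corollary~\ref{cor:groups} needs
$n_G\gg\sqrt d\log(nd)$ for arbitrary overlap, and $n_G\gg\log(nd)$ for bounded
overlap.

We turn to optimality. For fixed $\delta$ and $\alpha n\ge d\log n$,
Theorem~\ref{thm:class-sharp} gives error $O(\sqrt{\alpha d/n})$ over all
weights bounded by one in a $d$-dimensional class containing the constants. This
matches the lower bound of~\cite{ArecesChDuKu24} with no logarithmic loss. For
Theorem~\ref{thm:hilbert-sharp}, a standard two-point argument is enough.

\begin{proposition}\label{prop:lower}
Let $X$ be constant, $\phi\equiv1$, and $\delta<\frac14$. For every randomized
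estimator $\what h$, there is a score density under which, with probability at
least $\delta$,
\[
  |\Delta(1)|\ge\min\Big\{\frac\alpha2,\,
  \frac14\sqrt{\frac{\alpha\log(1/(4\delta))}{n}}\Big\}.
\]
\end{proposition}

\noindent
The proof is in Appendix~\ref{app:lower}. Hence, for $n\ge8$ and
$e^{-\alpha n}\le\delta\le1/n$, the minimax error over the unit ball at
confidence $1-\delta$ is of order $b\sqrt{\alpha\log(1/\delta)/n}$ in every
dimension, finite or infinite.

\subsection{Proof of Theorems~\ref{thm:hilbert-sharp}
and~\ref{thm:class-sharp}: building blocks}

Let $\beta=\alpha^{1/k}$, so that $\frac14<\beta\le\frac12$. We run stages in
the order $j=k,k-1,\ldots,1$. Stage $j$ receives
$n_j=\lfloor n/(2j^2)\rfloor$ fresh observations and confidence parameter
$\delta_j=\delta/(2j^2)$. These sum to at most $n$ and $\delta$.

Start with $\mc U_{k+1}=\mc X\times\R$. At stage $j$, apply an estimator from
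Section~\ref{sec:linear}, with $\beta$ in place of $\alpha$, to the pair
\[
  (V,S)=\big(\phi(X)\,\ind{(X,S)\in\mc U_{j+1}},\,S\big).
\]
Call the result $\what\theta_j$, with $\what\theta_j=0$ if $n_j=0$, and write
$R_j(u)$ for its residual. Set
\[
  \mc U_j=\mc U_{j+1}\cap\{(x,s)\mid s>\ip{\what\theta_j}{\phi(x)}\},\qquad
  \what h(x)=\max_{j\le k}\ip{\what\theta_j}{\phi(x)} .
\]
Given the earlier stages, the observations of stage $j$ are i.i.d.\ copies of
this pair, so the results of Section~\ref{sec:linear} apply. In the rest of the
section, expectations are over a fresh $(X,S)$ only.

For the pair at stage $j$, the first expectation in~\eqref{eq:directional} is
\[
  \Delta_j(u):=\E[w_u;\mc U_j]-\beta\,\E[w_u;\mc U_{j+1}].
\]
Thus $\Delta_j(u)\le R_j(u)$ if $w_u\ge0$, and $|\Delta_j(u)|\le R_j(u)$ if the
scores are atomless. The final set misses exactly on $\mc U_1$, so telescoping
gives $\Delta(u)=\sum_j\beta^{j-1}\Delta_j(u)$. We obtain
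\begin{gather}
  \err(u)\le\sum_{j=1}^k\beta^{j-1}R_j(u),\label{eq:telescope}\\
  \E[w_u;\mc U_j]\le\beta\,\E[w_u;\mc U_{j+1}]+R_j(u)
  \qquad\text{if } w_u\ge0.\label{eq:mass}
\end{gather}
The residual at each stage will be bounded in terms of the mass that is still
uncovered. The next lemma solves the resulting recursion.

\begin{lemma}\label{lem:recursion}
Let $0\le\rho\le\varepsilon$, $C_1\ge1$, and $x_1,\ldots,x_{k+1}\ge0$. Put
$r_j=C_1j^3(\sqrt{\rho x_{j+1}}+\varepsilon)$. If $x_j\le\beta x_{j+1}+r_j$ for
all $j\le k$, then
\[
  \sum_{j=1}^k\beta^{j-1}r_j\le CC_1^2\big(\sqrt{\alpha\rho x_{k+1}}
  +\varepsilon\big).
\]
\end{lemma}

\begin{proof}
Since $2\sqrt\beta\ge1$ and $\rho\le\varepsilon$, squaring both sides verifies
$\sqrt{x_j}\le\sqrt{\beta x_{j+1}}+C_1j^3\sqrt\varepsilon$. Iterating, and using
$\beta^k=\alpha$,
\[
  \sqrt{x_{j+1}}\le\sqrt{\beta^{k-j}x_{k+1}}
  +C_1\sqrt\varepsilon\sum_{i>j}i^3\beta^{(i-j-1)/2}
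  \le\sqrt{\alpha\beta^{-j}x_{k+1}}+CC_1j^3\sqrt\varepsilon .
\]
Substitute this into $r_j$. The series $\sum_jj^3\beta^{j/2-1}$ and
$\sum_jj^6\beta^{j-1}$ are bounded by numerical constants for
$\frac14<\beta\le\frac12$.
\end{proof}

We will also use the following facts. If $n_j\ge1$, then $1/n_j\le4j^2/n$, and
the values of $t,\lambda_0,\lambda$ at stage $j$ are at most $Cj$ times their
original values. If $n_j=0$, then $j^2/n>\frac12$, and the bounds on $R_j$ below
follow from the trivial inequality $R_j(u)\le b(u)$.

\subsection{Proof of Theorem~\ref{thm:hilbert-sharp}: Hilbert balls}

Rescale so that $b=1$, and append a constant coordinate equal to $1$ to $\phi$.
The constant weight then corresponds to a unit vector. Use the estimator of
Lemma~\ref{lem:hilbert} at each stage, and let $x_j=\P((X,S)\in\mc U_j)$. At
stage $j$ we have $\P(V\ne0)=x_{j+1}$. By a union bound, with probability at
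least $1-\delta$, for all $j$ and $u$,
\[
  R_j(u)\le r_j\norm u,\qquad
  r_j=C_1j^3\Big(\sqrt{\frac{\lambda_0x_{j+1}}{n}}+\frac{\lambda_0}{n}\Big),
\]
where $C_1$ is numerical. Inequality~\eqref{eq:mass} for the constant weight
gives $x_j\le\beta x_{j+1}+r_j$. Now apply Lemma~\ref{lem:recursion}, with
$\rho=\varepsilon=\lambda_0/n$ and $x_{k+1}=1$, to~\eqref{eq:telescope}. \qed

\subsection{Proof of Theorem~\ref{thm:class-sharp}: general weight classes}

First consider one fit, for a pair with $VV^\top\preceq J$. Put
$x=\sqrt{2\log(6/\delta)}$, and in Lemma~\ref{lem:penalized} take
\[
  \mc K=\Big\{y\ \Big|\ \norm{\Gamma^{-1/2}y}\le\sqrt d+x,\ \
  |\ip uy|\le(\sqrt D+x)\norm u_\Gamma\text{ for all }u\in\B\Big\}.
\]
Both constraints bound $1$-Lipschitz functions of $\Gamma^{-1/2}y$, so Gaussian
concentration gives $\mc K$ probability at least $1-\delta/3$. The lemma shows
that, with probability at least $1-\delta$,
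\begin{equation}\label{eq:one-stage}
  R(\what\theta;u)\le C\left[\sqrt{\E[\ip uV^2]\,\frac{D+t}{n}}
  +\norm u_J\frac{\sqrt{(D+t)\lambda}}{n}\right]
  \qquad\text{for all } u\in\B .
\end{equation}
If $n<Ct$, the same bound holds for $\what\theta=0$, because
$R(0;u)\le\norm u_J$.

Use this estimator at each stage, and let $\rho=(D+t)/n\le\varepsilon_n$. By a
union bound, with probability at least $1-\delta$, for all $j$ and all $u\in\B$,
\begin{equation}\label{eq:all-stages}
  R_j(u)\le C_1j^3\Big[\sqrt{\rho\,\E[w_u^2;\mc U_{j+1}]}
  +b(u)\,\varepsilon_n\Big].
\end{equation}
We work on this event. Note that $b(u)>0$ for $u\in\B$, since $J\succ0$.

Suppose $w_u\ge0$, and set $x_j=\E[w_u;\mc U_j]/b(u)$. Then
$\E[w_u^2;\mc U_{j+1}]\le b(u)^2x_{j+1}$, so~\eqref{eq:all-stages} gives
$R_j(u)\le b(u)r_j$, with $r_j$ as in Lemma~\ref{lem:recursion} and
$\varepsilon=\varepsilon_n$. Inequality~\eqref{eq:mass} supplies the hypothesis
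of that lemma. Since $x_{k+1}=\E[w_u(X)]/b(u)$, the first claim follows
from~\eqref{eq:telescope}.

For the second claim, set $x_j=\P((X,S)\in\mc U_j)$. Now~\eqref{eq:all-stages}
gives $R_j(u)\le b(u)r_j$ for every $u\in\B$, and~\eqref{eq:mass} for $u_0$
supplies the hypothesis of Lemma~\ref{lem:recursion}. Conclude in the same way,
with $x_{k+1}=1$. \qed

\section{Conclusion and discussion}

For Hilbert balls of weights, the dimension in earlier sample-conditional
guarantees is not a statistical necessity. Convex programs solved once, before
any test point arrives, attain essentially the accuracy of a single empirical
quantile, with no assumption on the score density. General convex losses do not
allow this~\cite{ArecesDuSo26}. The feature of quantile regression that we use is
that each loss depends on $\theta$ through one inner product, which reduces
Lemma~\ref{lem:one-step} to a calculation on a line.

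Some questions remain. At fixed $\delta$ in infinite dimension, our upper and
lower bounds differ by a factor $\sqrt{\log n}$. We do not know whether one
linear threshold can attain the factor $\sqrt\alpha$, and we have no analogue,
for the maximum of $k$ thresholds, of the quantile loss bound in
Theorem~\ref{thm:linear}. We also do not know whether the factor $\sqrt m$ in
Corollary~\ref{cor:groups} is needed. Finally, sample splitting and added noise
make our constants large. We have not evaluated the methods empirically, and
ordinary quantile regression may well be more accurate when $d$ is small.

\appendix

\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:matrix}}
\label{app:matrix}

Replacing $v_i$ by $J^{-1/2}v_i$, we may assume $J=I$. If $\norm v\le1$ and
$a\in\R$, convexity gives $e^{a\norm v^2}-1\le(e^a-1)\norm v^2$, and hence
$\exp(avv^\top)\preceq I+(e^a-1)vv^\top$. Since $\log M\preceq M-I$ for
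$M\succ0$,
\[
  \log\E\exp(a_iv_iv_i^\top)\preceq\mu\,\E[v_iv_i^\top].
\]
For independent symmetric random matrices $Q_i$, Tropp~\cite[Lemma 3.4]{Tropp12}
shows that $\E\tr\exp(\sum_iQ_i)\le\tr\exp(\sum_i\log\E e^{Q_i})$. Apply this to
the matrices $a_iv_iv_i^\top$ together with the constant matrix
$-\mu\sum_i\E[v_iv_i^\top]$. The trace exponential is monotone, so their sum $Q$
satisfies $\E\tr e^Q\le d$. By Markov's inequality, the largest eigenvalue of
$Q$ exceeds $x$ with probability at most $de^{-x}$. \qed

\subsection{Proof of Lemma~\ref{lem:span}}
\label{app:span}

Take $b=1$ and $x=\log(4n/\delta)>1$. Let $\mc A$ be the event that some unit
vector $u$ orthogonal to the sample has $n\,\E_V[\ip uV^2]>8x$. Draw an
independent sample $V_1',\ldots,V_n'$. For such a $u$, the sum
$\sum_i\ip u{V_i'}^2$ has variance at most its mean. By Chebyshev's inequality,
it exceeds $4x$ with probability at least $\frac12$. So with probability at
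least $\P(\mc A)/2$, there is a unit vector $u$ with
\begin{equation}\label{eq:ghost}
  \sum_i\ip u{V_i}^2=0\qquad\text{and}\qquad\sum_i\ip u{V_i'}^2>4x .
\end{equation}
Now condition on the unordered pairs $\{V_i,V_i'\}$. They span a space of
dimension at most $2n$, and the $V_i$ are independent and uniform on their
pairs. Lemma~\ref{lem:matrix} with $a_i=-1$ shows that, with probability at
least $1-2ne^{-x}=1-\delta/2$, every unit vector $u$ satisfies
\[
  \sum_i\ip u{V_i}^2\ge\frac{1-e^{-1}}{2}
  \sum_i\big(\ip u{V_i}^2+\ip u{V_i'}^2\big)-x .
\]
This rules out~\eqref{eq:ghost}, because $2(1-e^{-1})>1$. Hence
$\P(\mc A)\le\delta$. \qed

\subsection{Proof of Corollary~\ref{cor:gaussian}}
\label{app:gaussian}

The value assigned to $\Gamma^{-1/2}\Delta$ when $\Gamma$ is singular or the fit
fails plays no role. Take $J=\Lambda\Sigma$, and note that $d\le\Lambda\le n$.
For small $c$, inequality~\eqref{eq:pilot} gives
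$\Sigma/3\preceq\what\Sigma\preceq3\Sigma$ with probability at least
$1-\delta/3$. Condition on such a $\what\Sigma$. Then
$13\Sigma/n_0\preceq\Gamma\preceq120\Sigma/n_0$, and
Proposition~\ref{prop:compare} applies with sample size $n_0$ and confidence
parameter $\delta/3$. Whenever $\theta^\star$ exists, its error vector is
$-\nabla L(\theta^\star)=\xi$. Both claims therefore follow once we show that
$\P(\theta^\star=\dagger)\le\delta/3$.

Let $\psi(x)=\ip\xi{\Sigma^{-1}\phi(x)}$, so that
$\ip\xi u=\E_X[\psi w_u]$. We have
$b(u)^2\le\Lambda\,\E[w_u^2]\le\Lambda\,b(u)\,\E|w_u|$, and hence
\[
  |\ip\xi u|\le\Big(\frac\alpha2
  +\Lambda\,\E_X\big[|\psi(X)|-\tfrac\alpha2\big]_+\Big)\E|w_u| .
\]
For each $x$, the variable $\psi(x)$ is a centered Gaussian with variance at
most $\sigma^2=120\Lambda/n_0$. So
$\E_\xi[|\psi(x)|-\frac\alpha2]_+\le\sigma e^{-\alpha^2/(8\sigma^2)}$. By
Markov's inequality, the factor in parentheses is less than $\alpha$, except with
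probability at most
$(2\Lambda\sigma/\alpha)e^{-\alpha^2/(8\sigma^2)}\le\delta/3$ for small $c$.
Since $\E[\ell_\alpha(w_u)]\ge\alpha\,\E|w_u|>0$ for $u\ne0$, the objective
in~\eqref{eq:ideal} then has positive asymptotic slope along every ray. It has a
minimizer, which is almost surely unique. \qed

\subsection{Proofs of Propositions~\ref{prop:qr-fails} and~\ref{prop:lower}}
\label{app:lower}

For Proposition~\ref{prop:qr-fails}, let $X\in\{0,\ldots,d\}$ have
$\P(X=j)=1/n$ for $j\ge1$. Let $S$ be uniform on $[0,1]$ and independent of $X$,
and let $\phi(x)=(1,\ind{x=1},\ldots,\ind{x=d})$. The objective~\eqref{eq:qr}
separates over the values of $X$.

Each $j\ge1$ occurs exactly once in the sample with probability
$(1-1/n)^{n-1}\ge1/e$. In that case $\what h(j)$ equals the observed score. So
the expected miscoverage at $j$ is at least $1/(2e)$.

Suppose the value $0$ occurs $N_0$ times. By optimality, at least $\alpha N_0$
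of its scores are at least $\what h(0)$. The formula for the means of uniform
order statistics then shows that the expected miscoverage at $0$, given $N_0$,
is at least $\alpha N_0/(N_0+1)$. Since $N_0$ is binomial,
$\P(X=0)\,\E[1/(N_0+1)]\le1/n$. Altogether,
\[
  \E[\Delta(e_1)]\ge\Big(\frac1{2e}-\alpha\Big)\frac dn-\frac\alpha n
  \ge\frac{d}{30n}.
\]

For Proposition~\ref{prop:lower}, let $\epsilon$ be the claimed lower bound. Let
$P_\pm$ spread mass $\alpha\pm\epsilon$ uniformly on $[1,2]$ and the remaining
mass uniformly on $[0,1]$. Bounding the Kullback--Leibler divergence by the
$\chi^2$-divergence,
\[
  \mathrm{KL}(P_-^n\|P_+^n)\le
  \frac{4n\epsilon^2}{(\alpha+\epsilon)(1-\alpha-\epsilon)}
  \le\frac{16n\epsilon^2}{\alpha}\le\log\frac1{4\delta}.
\]
The Bretagnolle--Huber inequality~\cite[Lemma 2.6]{Tsybakov09} states that
$P(\mc A)+Q(\mc A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $\mc A$.
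Independent randomization leaves the divergence unchanged, so
$P_-^n(\what h>1)+P_+^n(\what h\le1)\ge2\delta$. On the first event
$\Delta(1)\le-\epsilon$ under $P_-$, and on the second $\Delta(1)\ge\epsilon$
under $P_+$. \qed

\end{document}
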